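# POWER-LAW RECOVERY TIMES IN A JOINTLY TRAINED MIXTURE OF TWO EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A second-moment bound leaves open how long an unlucky training run keeps an expert starved. We study this question in the model of Anonymous (2027): two scalar linear experts, a binary cue, bounded data, and simultaneous categorical updates with step size $\eta$, batch size $B$, temperature $T$, and balancing weight $\lambda$. Let $\tau$ be the time needed to reach a small fixed load from a large logit gap $M$. Without a baseline, the tail of $e^{-M/T}\tau$ lies between two power laws. This holds for every $\lambda\ge0$, under only the step-size condition used to keep the experts bounded. Recovery therefore needs no balancing, but its high moments are always infinite. For symmetric label noise and $\eta/B\to0$, we determine the tail exponent with its leading constant. At fixed $\lambda>0$ it is $\theta_*BT^2/\eta$, where $\theta_*$ solves an explicit scalar equation. This locates the step size at which the second moment diverges. At $\lambda=0$ and fixed $T$ it is instead of order $\sqrt{B/\eta}$, with a constant set by the instability that drives specialization. Under the same symmetry and small-step assumptions, we find the best exponent among bounded baselines that do not see the current label. For $\lambda>0$ and small steps, an explicit label-dependent baseline makes the exponent infinite.

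## 1 INTRODUCTION

Mixture-of-experts (MoE) training uses balancing losses to keep experts in use (Shazeer et al., 2017; Fedus et al., 2022). A softmax router responds slowly to these losses once an expert is rarely selected. For two jointly trained linear experts, Anonymous (2027) proves that the population flow recovers from a logit gap $M$ in time $\Theta(e^{M/T})$. For sampled updates with positive balancing and a small step, Theorem 6 of that paper bounds the second moment on the same scale. Recovery then occurs within $O(\epsilon^{-1/2}e^{M/T})$ iterations with probability $1-\epsilon$.

We ask how far this guarantee can be improved. The data and all increments are bounded, so one might expect a logarithmic dependence on $1/\epsilon$. The proof also requires a step size at most proportional to the balancing weight, so one might expect balancing to be essential. Both expectations are false.

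Sampling noise can push the rare expert further into saturation. Losing a further $A$ in log-odds has probability exponentially small in $A$, but it slows the dynamics by a factor $e^A$. The resulting tail is a power law. Its exponent must account for joint training, because the samples that lower the logits also train the rare expert and can make it specialize.

**Contributions.** All results concern the bounded two-expert model. Tail upper bounds require a sufficiently small target load.

- **Power-law tails.** Without a baseline, we prove polynomial upper and lower tail bounds for every admissible step size, temperature, batch size, and $\lambda\ge0$ (Theorem 1).
- **Sharp small-step exponents.** For symmetric noise, we determine the exponent at fixed positive balancing (Theorem 2), and at zero balancing and in the crossover window $\lambda\asymp\sqrt{\eta/B}$ (Theorem 3). We also determine how much bounded label-free baselines can improve it (Theorem 4).

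### 1.1 Relation to prior work

The closest result is Theorem 6 of Anonymous (2027). We use that paper's model and two of its ideas: subtracting the squared rare-expert weight from the logits, and correcting a potential for active-expert fluctuations. Its pathwise lower bound fixes the scale $e^{M/T}$ and does not address the tail. Xu et al. (2026) derive recovery orders for deterministic routing flows, and Kiselev (2026) studies bifurcations of load imbalance.

Related effects are known when the arms do not learn. Softmax gradient bandits converge at every constant step size (Mei et al., 2024), but their regret is sensitive to that step size (Baudry et al., 2025; Lattimore, 2026). Baselines affect exploration as well as variance (Chung et al., 2021). Fan & Glynn (2021) obtain polynomial regret tails by a change of measure. Theorem G.1 of *Solvable Yet Lost* (2026) gives an exact power-law recovery tail in a two-prompt model with binary rewards. In our setting the losses are produced by experts trained on the routed samples. This coupling produces the square-root law, and our proofs must control it along rare trajectories.

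The scalar equation for $\theta_*$ is of Cramér–Lundberg type (Asmussen & Albrecher, 2010). We also use Lyapunov methods for passage times (Aspandiiarov et al., 1996), perturbed test functions (Kushner, 1984), and the regret identity for online gradient descent (Zinkevich, 2003). The principle that unstable eigenvalues govern noisy exit from a saddle is due to Kifer (1981). No result from these works is needed in the proofs.

## 2 CATEGORICAL UPDATES AND RECOVERY TAILS

### 2.1 Binary problem setup

Let $Z$ be uniform on $\{-1,1\}$. The cue $S\in\{-1,1\}$ satisfies $\mathbb P(S=Z\mid Z)=(1+\rho)/2$, with $0<\rho<1$. The label is $Y=vZU+\xi$, where $v>0$, $\mathbb EU^2=1$, $\mathbb E\xi=0$, and $U,\xi,(Z,S)$ are independent. Put $g=\rho v$ and write $\mathbb E_c$ for expectation given $S=c$. Define

$$\ell(w)=\tfrac12(wU-Y)^2,\qquad \ell_0=\tfrac12Y^2,\qquad \ell_*=\tfrac12(\mathbb EY^2-g^2)>0.$$

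Then $\mathbb E_c\ell(w)=\ell_*+(w-cg)^2/2$.

The rare expert has weight $w$ and the active expert has weight $w_{\rm a}$. On cue $c$, the router selects the rare expert with probability $p_c=\operatorname{sigmoid}(z_c)$, where $z_c=(\beta+c\alpha)/T$. Each iteration draws $B$ independent examples, with losses $\ell_i$, and conditionally independent assignments $I_i\sim\operatorname{Bernoulli}(p_{S_i})$. Set

$$h=2\eta/B,\qquad \widehat p=B^{-1}\textstyle\sum_iI_i,\qquad L_i=I_i\ell_i(w)+(1-I_i)\ell_i(w_{\rm a}).$$

The simultaneous updates are

$$
\begin{aligned}
z_c&\leftarrow z_c-\frac h{T^2}\sum_{i:S_i=c}\big\{(L_i-b_i)(I_i-p_c)+2\lambda(2\widehat p-1)p_c(1-p_c)\big\},\\
w&\leftarrow w-h\sum_iI_i\ell_i'(w),\qquad w_{\rm a}\leftarrow w_{\rm a}-h\sum_i(1-I_i)\ell_i'(w_{\rm a}).
\end{aligned}\tag{1}
$$

With $b_i=0$, these are updates (19)–(20) of Anonymous (2027). We take $b_i=0$ except in Theorem 4. There $b_i=b(S_i,U_i,Y_i)$, where the uniformly bounded function $b$ may depend on earlier iterations.

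Throughout, $z_+(0)=z_-(0)=-M/T$, $\lambda\ge0$, and

$$|U|\le K,\qquad |Y|\le R|U|,\qquad |w(0)|,|w_{\rm a}(0)|\le R,\qquad 0<\eta\le\frac1{2K^2}.\tag{2}$$

Each updated weight is a convex combination of its old value and slopes $Y_i/U_i$, so both weights stay in $[-R,R]$. For $0<r<1/2$, the recovery time is

$$\tau_r=\inf\{n:(p_+(n)+p_-(n))/2\ge r\}.$$

### 2.2 Power-law tails at every admissible step size

Call $\kappa>0$ an *upper rate* if, for every sufficiently small $r$, there are $C,M_0$ such that

$$\mathbb P(\tau_r>xe^{M/T})\le Cx^{-\kappa}\qquad(x\ge1,\ M\ge M_0).$$

Call it a *lower rate* if, for every $r$, there are $c_0>0$ and $M_0$ such that

$$\mathbb P(\tau_r>xe^{M/T})\ge c_0x^{-\kappa}\qquad(x\ge1,\ M\ge M_0).$$

The constants and the permitted range of $r$ may depend on $\kappa$ and on all parameters except $M$ and $x$.

Let $\kappa_-$ be the supremum of the upper rates and $\kappa_+$ the infimum of the lower rates. Then $\kappa_-\le\kappa_+$. For $0<p<\kappa_-$ and small $r$, we have $\mathbb E\tau_r^p=O(e^{pM/T})$. For $p>\kappa_+$ and every $r$, we have $\mathbb E\tau_r^p=\infty$ once $M$ is large.

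**Theorem 1 (Two-sided power law).** *Assume (2) and use no baseline. For all $T>0$, $B\ge1$, and $\lambda\ge0$,*

$$0<\kappa_-\le\kappa_+\le\frac{4\lambda+g^2+h\,\mathbb E[U^2Y^2]}{\ell_*^2}\cdot\frac{BT^2}{\eta}.\tag{3}$$

The first inequality gives almost-sure recovery on the scale $e^{M/T}$, even at $\lambda=0$. The last shows that the $(1-\epsilon)$-quantile grows at least as a power of $1/\epsilon$. No fixed admissible step size and balancing weight give a logarithmic confidence bound. If $T$ is low enough that the right side of (3) is below one, the mean recovery time is infinite for large $M$.

## 3 SHARP EXPONENTS FOR SMALL STEPS

We call the noise *symmetric* if $\xi$ and $-\xi$ have the same law. This includes $\xi=0$.

### 3.1 Positive balancing and the moment threshold

Define

$$\psi(\theta)=\mathbb Ee^{\theta\ell_0}-1-\theta(\mathbb E\ell_0+2\lambda).\tag{4}$$

For $\lambda>0$, this strictly convex function has a unique positive zero $\theta_*$.

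**Theorem 2 (Exponent under positive balancing).** *Assume (2), symmetric noise, no baseline, and $\lambda>0$. For each $\varepsilon>0$ there is $h_0>0$ such that $h\le h_0$ implies*

$$(\theta_*-\varepsilon)\frac{BT^2}\eta\le\kappa_-\le\kappa_+\le(\theta_*+\varepsilon)\frac{BT^2}\eta.$$

*The constant $h_0$ depends only on $\varepsilon,\lambda,K,R$ and the data law. In particular, it does not depend on $T$ or $B$.*

Uniformity in $T$ covers low temperatures, where the exponent is of order one. For $h\le h_0$, small $r$, and large $M$,

$$
\begin{aligned}
\eta<\tfrac12(\theta_*-\varepsilon)BT^2&\quad\Longrightarrow\quad\mathbb E\tau_r^2=O(e^{2M/T}),\\
\eta>\tfrac12(\theta_*+\varepsilon)BT^2&\quad\Longrightarrow\quad\mathbb E\tau_r^2=\infty.
\end{aligned}
$$

For comparison, the sufficient conditions of Anonymous (2027) include $\eta\le\lambda T^2/[4096(R^2K^2+\lambda)^2(B^{-1}+2r)]$. A restriction proportional to $BT^2$ is thus necessary, and $\theta_*/2$ is its sharp small-step coefficient. Stronger balancing helps slowly: $\theta_*\sim16\lambda/\mathbb EY^4$ as $\lambda\downarrow0$, but $\theta_*=O(\log\lambda)$ as $\lambda\to\infty$.

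At moderate temperature the exponent is large. The simulations of Anonymous (2027) use $Y=Z$, $T=1$, and $\lambda=0.2$, for which $\theta_*\approx2.16$. With $B=1$ and $\eta=0.05$, the leading term is about $43$, so those runs would not be expected to show the tail.

### 3.2 Weak balancing and the square-root law

The root $\theta_*$ vanishes with $\lambda$, while Theorem 1 gives a positive exponent at $\lambda=0$. The missing contribution comes from the eigenvalue

$$\nu=\tfrac12\Big(\sqrt{1+2g^2/T^2}-1\Big).\tag{5}$$

**Theorem 3 (Exponent under weak or zero balancing).** *Assume (2), symmetric noise, and no baseline. Fix $T>0$ and $\Lambda\ge0$, and let $h\to0$ with $\lambda=\Lambda\sqrt h$. Then*

$$\kappa_\pm=(1+o(1))\frac{2T^2}{\sqrt h}\,\vartheta_*,\qquad \vartheta_*=\frac{2\Lambda+\sqrt{4\Lambda^2+2\nu\,\mathbb E\ell_0^2}}{\mathbb E\ell_0^2}.$$

*In particular, at $\lambda=0$,*

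$$\kappa_\pm=(1+o(1))\,4T^2\sqrt{\frac{\nu B}{\eta\,\mathbb EY^4}}.\tag{6}$$

Hence any prescribed moment of $e^{-M/T}\tau_r$ is bounded without balancing, once $h$ and then $r$ are small enough. Theorems 2 and 3 share one formula. In both regimes $\kappa_\pm\sim\theta BT^2/\eta$, where $\theta>0$ solves $\psi(\theta)=h\nu$.

### 3.3 Dependence on the baseline

Call a baseline *label-free* if it uses the current example only through $(S,U)$. This class includes bounded critics trained on past data. Define

$$\psi^\sharp(\theta)=\mathbb E\log\mathbb E[e^{\theta\ell_0}\mid U]-\theta(\mathbb E\ell_0+2\lambda).$$

**Theorem 4 (Limits of baselines).** *Assume (2) and fix $\lambda,\theta>0$. In (a) and (b), assume symmetric noise.*

*(a) If $\psi^\sharp(\theta)>0$, then for each $b_{\max}$ and all sufficiently small $h$, every label-free baseline bounded by $b_{\max}$ has $\kappa_+\le\theta BT^2/\eta$.*

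*(b) If $\psi^\sharp(\theta)<0$, then for all sufficiently small $h$, the baseline $b(U)=\theta^{-1}\log\mathbb E[e^{\theta\ell_0}\mid U]$ has $\kappa_-\ge\theta BT^2/\eta$.*

*(c) If $h\le\lambda/(2R^2K^4)$, the baseline $b=Y^2/2+\lambda$ has $\kappa_-=\infty$.*

Part (a) applies for some $\theta$ exactly when $\mathbb E[\operatorname{ess\,sup}(\ell_0\mid U)]>\mathbb E\ell_0+2\lambda$. For nonzero symmetric noise this holds whenever $\lambda$ is small. In (c), the permitted target load may shrink as the requested rate grows.

### 3.4 Why the exponents can be computed

This subsection is informal; the appendices contain the proofs. Near zero load, the natural clock counts selections of the rare expert. On that clock, the logits drift upward and jump downward at each selection, while the active expert averages out.

The rare expert runs online gradient descent on the examples it receives. Its cumulative loss therefore cannot much exceed that of the zero predictor, whatever those examples are. This explains why (4) involves only $\ell_0$. For the matching lower bound, we tilt the sampling law to lower both logits, and show that preventing specialization adds only a lower-order cost.

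At weak balancing this cost is no longer negligible. The unspecialized state is a saddle with unstable rate $h\nu$ per selection. A long starvation episode must remain near it, which adds $h\nu$ to the equation for $\theta$. At $\lambda=0$ the function $\psi$ is quadratic near zero, and the square root in (6) follows.

## 4 CONCLUSION

In the bounded binary model, the recovery scale $e^{M/T}$ persists without balancing and at every admissible step size. For the no-baseline update, concentration on that scale is only polynomial. With symmetric noise and small steps, balancing sets the exponent at fixed $\lambda>0$, and the specialization instability sets it at $\lambda=0$.

We have not shown that $\kappa_-=\kappa_+$ at a fixed step size, and we have not computed the leading constant for asymmetric noise. Our upper bounds have nonexplicit constants and a target load that may depend on $\eta$, so they do not replace the explicit estimate of Anonymous (2027). The lower bounds hold for every target load.

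## A FROM TEST FUNCTIONS TO TAIL BOUNDS

Positive constants $C,c_0$ may change between lines. The letter $c$ denotes a cue value.

### A.1 The zero-load operator

Use the coordinates

$$\zeta_c=T^2z_c,\quad d=\zeta_+-\zeta_-,\quad \sigma=e^{z_+}+e^{z_-},\quad \pi_c=\frac{e^{z_c}}\sigma,\quad t=\pi_+-\pi_-=\tanh\frac d{2T^2}.$$

Write $\partial_c=\partial/\partial\zeta_c$ and $\mathbb E_\pi=\sum_c\pi_c\mathbb E_c$. With $\mu=\mathbb EU^4\in[1,K^2]$, set

$$D=2-2\eta-h(\mu-1),\qquad V=\frac{h\,\mathbb E[U^2Y^2]}D,\qquad \bar\ell=\mathbb E\ell_0+\frac V2+2\lambda.$$

Since $h\le2\eta$, we have $D\ge2-2\eta\mu\ge1$, and hence $V\le h\,\mathbb E[U^2Y^2]$.

The gradient $\ell'(a)$ has mean $a$ and variance $(\mu-1)a^2+\mathbb E[U^2Y^2]$. Thus a full-batch update $\tilde a=a-h\sum_i\ell_i'(a)$ satisfies

$$\mathbb E\tilde a-a=-2\eta a,\qquad \mathbb E\tilde a^2-a^2=-2\eta D(a^2-V).\tag{A.1}$$

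Let $e_c$ be the coordinate vector of $\zeta_c$. Define a random jump and a generator by

$$J_c(\zeta,w)=\big(\zeta-h(\ell(w)-b)e_c,\ w-h\ell'(w)\big),$$

$$\mathcal L_cF=\mathbb E_c[F\circ J_c-F]+h(\bar\ell-\mathbb E_cb)\,\partial_cF,\qquad \mathcal L=\sum_c\pi_c\mathcal L_c.$$

A *test function of slope $\theta>0$* has the form

$$\Phi=\theta(\zeta_++\zeta_-)+\Psi(d,w),$$

where $\Psi$ is $C^2$ on $\mathbb R\times[-R,R]$ with bounded first and second derivatives. Put $\Delta=(\Phi-\Phi\circ J_c)/h$ and

$$\mathcal G\Phi=\mathbb E_\pi[e^\Delta-1]-\sum_c\pi_c(\bar\ell-\mathbb E_cb)\,\partial_c\Phi=-\frac{\mathcal L\Phi}h+\mathbb E_\pi[e^\Delta-1-\Delta].\tag{A.2}$$

**Lemma 5 (Tail criterion).** *Let $\Phi$ be a test function of slope $\theta$, and put $\kappa=2\theta T^2/h=\theta BT^2/\eta$.*

*(i) If $\Psi\le\theta|d|+C$ and $\sup\mathcal G\Phi<0$, then $\kappa$ is an upper rate.*

*(ii) If $\Psi\ge\theta|d|-C$ and $\inf\mathcal G\Phi>0$, then $\kappa$ is a lower rate.*

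*The extrema range over all $(d,w)$ and all baseline functions that the algorithm can use.*

We prove the lemma in the next three subsections. Constants there may depend on $\Phi$ and the algorithm's parameters, but not on $M,r,x$ or the state. Since $\tau_r$ increases with $r$, it suffices to treat small $r$ in both parts.

### A.2 One-step expansion and the active-expert correction

Let $f=e^{-\Phi/h}$, and let $\mathbb E_n$ denote expectation given the past. Suppose $\sigma\le1$. Then $p_c=e^{z_c}+O(\sigma^2)$, and $f_{n+1}/f_n$ is bounded. We separate three cases.

If the rare expert is not selected, $w$ is unchanged and $\zeta_c$ changes by

$$he^{z_c}\sum_{i:S_i=c}(\ell_i(w_{\rm a})-b_i+2\lambda)+O(\sigma^2).$$

This case has probability $1-O(\sigma)$.

Exactly one selection, with cue $c$, has probability $\frac B2e^{z_c}+O(\sigma^2)$. The selected example has its conditional law given $S=c$, and the new state is $J_c(\zeta,w)+O(\sigma)$.

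Two or more selections have probability $O(\sigma^2)$.

Now $\mathbb E_c\ell(a)+2\lambda=\bar\ell+\varepsilon_c(a)$, where $\varepsilon_c(a)=(a^2-V)/2-cga$. With $q_c=\frac B2fe^{z_c}\partial_c\Phi$, the three cases give

$$\mathbb E_nf_{n+1}-f_n=\tfrac B2\sigma f\,\mathcal G\Phi-\sum_cq_c\varepsilon_c(w_{\rm a})+O(\sigma^2f).$$

Define

$$\chi_c(a)=\frac{a^2-V}{4\eta D}-\frac{cga}{2\eta},\qquad W=f-\sum_cq_c\chi_c(w_{\rm a}).$$

By (A.1), the mean increment of $\chi_c(w_{\rm a})$ is $-\varepsilon_c(w_{\rm a})+O(\sigma)$. The coefficient $q_c$ changes by $O(\sigma^2f)$ in the first case and by $O(\sigma f)$ otherwise, so its mean absolute increment is $O(\sigma^2f)$. Therefore

$$W=f(1+O(\sigma)),\qquad \mathbb E_nW_{n+1}=W_n\big(1+\tfrac B2\sigma_n\mathcal G\Phi+O(\sigma_n^2)\big).\tag{A.3}$$

Write $\tau=\tau_r$ and take $M$ large enough that $\tau>0$. Logit increments are bounded, so $\sigma_n\le Cr$ for $n\le\tau$. For small $r$, we thus have $f_n/2\le W_n\le2f_n$ up to and including $\tau$. Finally, $\Phi=2\theta\max_c\zeta_c+\Psi-\theta|d|$ gives

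$$f\asymp\sigma^{-\kappa}e^{(\theta|d|-\Psi)/h},\qquad W_0\asymp e^{\kappa M/T}.\tag{A.4}$$

### A.3 Upper rates

In case (i), (A.3) gives $\mathbb E_nW_{n+1}\le(1-\epsilon\sigma_n)W_n$ before $\tau$, for some $\epsilon>0$ and all small $r$. Put $\Sigma_n=\sum_{m<n}\sigma_m$. The process $W_ne^{\epsilon\Sigma_n}$, stopped at $\tau$, is a nonnegative supermartingale. With probability at least $1-x^{-\kappa}$ it never exceeds $x^\kappa W_0$.

By (A.4), $W_n\ge c_0\sigma_n^{-\kappa}$. On that event we therefore have

$$\sigma_ne^{-\epsilon\Sigma_n/\kappa}\ge c_0e^{-M/T}/x\qquad(n<\tau).$$

Since $\sigma_n\le1$, the left sides sum to at most $e^{\epsilon/\kappa}\int_0^\infty e^{-\epsilon y/\kappa}dy$. Hence $\tau\le Cxe^{M/T}$ on that event. Rescaling $x$ proves (i).

### A.4 Lower rates

A step without a rare selection multiplies $\sigma$ by at most $e^{C\sigma}$, and a rare selection has probability at most $B\sigma$. Consequently there is $c_1\in(0,1]$ with the following property. From any state with $\sigma\le a\le1/2$, with probability at least $1/2$ the bound $\sigma\le2a$ persists for $\lfloor c_1/a\rfloor$ steps.

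Set $a=c_1e^{-M/T}/x$, $n=\lfloor xe^{M/T}\rfloor$, and $\varsigma=\inf\{m:\sigma_m\le a\}$. For large $M$ we have $a<r$, so this property gives

$$\mathbb P(\tau>n)\ge\tfrac12\mathbb P(\tau>n\wedge\varsigma).$$

In case (ii), $W$ is a submartingale up to $\tau$, and $W\le C\sigma^{-\kappa}$. At $\tau$ we have $\sigma\ge2r$. Up to and including $\varsigma$ we have $\sigma\ge c_0a$. Optional stopping yields

$$c_0e^{\kappa M/T}\le\mathbb EW_{n\wedge\varsigma\wedge\tau}\le Cr^{-\kappa}+Ca^{-\kappa}\,\mathbb P(\tau>n\wedge\varsigma).$$

For large $M$, the term $Cr^{-\kappa}$ is at most half the left side. Thus $\mathbb P(\tau>xe^{M/T})\ge c_0x^{-\kappa}$. This proves Lemma 5. □

## B POWER-LAW TAILS AT EVERY ADMISSIBLE STEP SIZE

We prove Theorem 1. Here and in Appendix C, let

$$N_\epsilon(y)=\epsilon\log\cosh(y/\epsilon),\qquad t_\epsilon=N_\epsilon'(d)=\tanh(d/\epsilon).$$

Then $N_\epsilon(y)\ge|y|-\epsilon\log2$, $0\le N_\epsilon''\le1/\epsilon$, and $tt_\epsilon\ge0$.

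### B.1 A finite lower rate

Take $\theta=2(\bar\ell-\ell_*)/\ell_*^2=(4\lambda+g^2+V)/\ell_*^2$. The convex function $k(y)=e^{y\ell_*}-1-y\bar\ell$ vanishes at zero and is positive at $\theta$. It is therefore increasing on $[\theta,\infty)$.

For $\Psi=\theta N_\epsilon(d)$, we have $\Delta=\theta(1+ct_\epsilon)\ell(w)+O(1/\epsilon)$. Using $\mathbb E_c\ell(w)\ge\ell_*$ and Jensen's inequality twice,

$$\mathcal G\Phi\ge\sum_c\pi_ck\big(\theta(1+ct_\epsilon)\big)-O(1/\epsilon)\ge k\big(\theta(1+tt_\epsilon)\big)-O(1/\epsilon).$$

For large $\epsilon$ this is at least $k(\theta)/2$. Lemma 5(ii) gives the last inequality of (3).

### B.2 A positive upper rate

We construct a function with uniformly positive drift, first for large $|d|$ and then for bounded $|d|$.

**One dominant cue.** Put $V_{\rm r}=h\,\mathbb E[U^2(Y-gSU)^2]/(2-h\mu)$. Since $\mathbb E[Y\mid S,U]=gSU$ and $D\le2-h\mu$, we have $V_{\rm r}\le V$. Expanding the square gives

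$$\mathcal L_c(w-cg)^2=-h(2-h\mu)\big[(w-cg)^2-V_{\rm r}\big].$$

Also $\mathcal L_c\zeta_c=h[\bar\ell-\ell_*-(w-cg)^2/2]$. With $k_0=1/(4-2h\mu)$, it follows that

$$\mathcal L_c\big[\zeta_c-k_0(w-cg)^2\big]=h\Big[2\lambda+\frac{g^2+V-V_{\rm r}}2\Big]=:\gamma>0.\tag{B.1}$$

Define

$$F=k_0(w-gt_\epsilon)^2,\qquad \Phi_1=\zeta_++\zeta_--F,\qquad \tilde d=d-t_\epsilon F.$$

Then $\partial_d\tilde d=1+O(1/\epsilon)$ and $|\tilde d-d|\le C|d|/\epsilon$. Fix $\epsilon$ large enough for two properties to hold:

1. $\partial_d\tilde d\ge1/2$, so $\tilde d$ has the sign of $d$ and $|\tilde d|\ge|d|/2$.
2. From $|d|\le1$, every jump that increases $|d|$ by at least $h\ell_*/2$ increases $|\tilde d|$ by at least $h\ell_*/4$.

As $cd\to\infty$, both $\mathcal L\Phi_1$ and $c\mathcal L\tilde d$ tend to $\gamma$ uniformly in $w$, by (B.1). Choose $L\ge1$ such that

$$\mathcal L\Phi_1\ge\gamma/2,\qquad \operatorname{sgn}(d)\,\mathcal L\tilde d\ge0\qquad(|d|\ge L).\tag{B.2}$$

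**Bounded contrast.** Consider $\mathcal L\cosh(A\tilde d)$ for $A\ge1$. Its derivative part is $h\bar\ell\,t\,(\partial_d\tilde d)A\sinh(A\tilde d)\ge0$, and its jump part is at least $-\cosh(A\tilde d)$.

For $1\le|d|\le L$, the derivative part is at least $c_0A\cosh(A\tilde d)$.

For $|d|\le1$, take a cue with $cd\le0$. Its weight $\pi_c$ is bounded below. So is the conditional probability that $\ell(w)\ge\ell_*/2$, because $\ell(w)$ is bounded and has mean at least $\ell_*$. By property 2, the jump part is at least

$$\big[c_0\cosh(Ah\ell_*/4)-1\big]\cosh(A\tilde d).$$

Since $\mathcal L\Phi_1$ is bounded, we can fix $A$ so that $\mathcal L[\Phi_1+\cosh(A\tilde d)]\ge\gamma$ on $|d|\le L$.

**Joining the regions.** Choose a smooth even function $\varphi$ that equals $\cosh(A\,\cdot)$ on an interval containing all values of $\tilde d$ within one jump of $\{|d|\le L\}$. Require it to be nondecreasing on $[0,\infty)$, to be eventually constant, and to satisfy $\varphi''\ge-\epsilon'$. Such a function exists for every $\epsilon'>0$. On $|d|\ge L$, Taylor's formula and (B.2) give

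$$\mathcal L\varphi(\tilde d)\ge\varphi'(\tilde d)\mathcal L\tilde d-C\epsilon'\ge-C\epsilon',$$

with $C$ independent of $\varphi$.

For small $\epsilon'$, the function $\Phi_2=\Phi_1+\varphi(\tilde d)$ therefore satisfies $\mathcal L\Phi_2\ge\gamma/4$ everywhere. By (A.2),

$$\mathcal G(\theta\Phi_2)\le-\theta\gamma/(4h)+C\theta^2<0$$

for small $\theta>0$. Since $\Phi_2-\zeta_+-\zeta_-$ is bounded, Lemma 5(i) gives $\kappa_->0$. □

## C POSITIVE BALANCING AND BASELINES

We prove Theorems 2 and 4. Constants in this appendix do not depend on $T$, $B$, or $h$.

For symmetric noise, put $Y_0=ZY=vU+Z\xi$. Then

$$(U,Y_0)\text{ is independent of }(S,Z),\qquad Y=ZY_0,\qquad \ell_0=Y_0^2/2.\tag{C.1}$$

### C.1 Upper rates from a regret identity

Take $\Psi=-\theta w^2/2$. The identity $\ell(w)-w\ell'(w)=\ell_0-w^2U^2/2$ and the bound $|\ell'(w)|\le2RK^2$ give

$$\Delta=\theta\big[\ell_0-b-\tfrac12w^2U^2+\tfrac h2\ell'(w)^2\big]\le\theta\big[\ell_0-b+2hR^2K^4\big].\tag{C.2}$$

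For symmetric noise and $b=b(U)$, it follows that

$$\mathcal G\Phi\le\mathbb Ee^{\theta(\ell_0-b)}-1-\theta\big(\mathbb E[\ell_0-b]+2\lambda\big)+O(h).$$

The main term equals $\psi(\theta)$ for $b=0$, and equals $\psi^\sharp(\theta)$ for the baseline in Theorem 4(b). Since $\psi<0$ on $(0,\theta_*)$, Lemma 5(i) proves the first inequality of Theorem 2. It also proves Theorem 4(b).

In Theorem 4(c), (C.2) gives $\Delta\le0$, while $\bar\ell-\mathbb E_cb\ge\lambda$. Thus $\mathcal G\Phi\le-\theta\lambda$ for every $\theta>0$, and $\kappa_-=\infty$.

### C.2 Two tilts of the sampling law

For Theorem 2, fix $\theta>\theta_*$ and set $\omega_0=e^{\theta\ell_0}$. For Theorem 4(a), set $\omega_0=e^{\theta\ell_0}/\mathbb E[e^{\theta\ell_0}\mid U]$. We use the inequality

$$e^y-1\ge\omega y-\operatorname{ent}(\omega),\qquad \operatorname{ent}(\omega)=\omega\log\omega-\omega+1\ge0\qquad(\omega\ge0).\tag{C.3}$$

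Define

$$\Gamma=\mathbb E[\omega_0\ell_0]-\mathbb E\ell_0-2\lambda,\qquad m=\mathbb E[\omega_0UY_0],\qquad m_2=\mathbb E[\omega_0U^2].$$

The number $\gamma_0=\theta\Gamma-\mathbb E\operatorname{ent}(\omega_0)$ equals $\psi(\theta)$ in the first case and $\psi^\sharp(\theta)$ in the second. Hence $\gamma_0>0$ and $\Gamma>0$.

Given $U$, the product $\omega_0Y_0$ is an odd, strictly increasing function of $Y_0$, and $Y_0$ is symmetric about $vU$. The conditional mean of this product has the sign of $U$. Hence $m>0$.

For $w\ne0$, define a second tilt that pushes $w$ toward zero:

$$\omega_1=\omega_0\,\frac{\mathbf 1\{Z=-\operatorname{sgn}w\}}{\mathbb P(Z=-\operatorname{sgn}w\mid S)}.$$

It is bounded because $\rho<1$. By (C.1), both tilts satisfy $\mathbb E_c[\omega b]=\mathbb E_cb$ and

$$\mathbb E_c[\omega(\ell(w)-b)]-(\bar\ell-\mathbb E_cb)=\Gamma+O(|w|+h).$$

Moreover,

$$\mathbb E_c[\omega_0\ell'(w)]=m_2w-c\rho m,\qquad \mathbb E_c[\omega_1\ell'(w)]=m_2w+m\operatorname{sgn}w.$$

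If $\Psi$ does not depend on $h$, then $\Delta=(\theta+c\Psi_d)(\ell(w)-b)+\Psi_w\ell'(w)+O_\Psi(h)$. Applying (C.3) with each tilt gives

$$\mathcal G\Phi\ge\gamma_0+t(\Gamma\Psi_d-\rho m\Psi_w)-C_1|w|(1+|\Psi_d|+|\Psi_w|)-O_\Psi(h),\tag{C.4}$$

$$\mathcal G\Phi\ge-C_1+t\Gamma\Psi_d+(m\operatorname{sgn}w+m_2w)\Psi_w-C_1|w||\Psi_d|-O_\Psi(h),\tag{C.5}$$

where $C_1$ does not depend on $\Psi$.

### C.3 A test function uniform in temperature

Put $k=\rho m/\Gamma$ and $u=w+k\epsilon t_\epsilon$. Take

$$\Psi=A_1N_\epsilon(d)+A_2N_\epsilon(u)+A_3w^2,$$

where $A_2,A_1,A_3$ are chosen in that order to satisfy

$$\tfrac12(1-\rho)mA_2\ge C_1+1,\qquad A_1\ge\max\{\theta,kA_2\},\qquad 2mA_3\ge C_1(A_1+kA_2).$$

The derivatives

$$\Psi_d=A_1t_\epsilon+kA_2(1-t_\epsilon^2)N_\epsilon'(u),\qquad \Psi_w=A_2N_\epsilon'(u)+2A_3w$$

are bounded independently of $\epsilon$.

Suppose $|w|\le(1+k)\epsilon$. We have

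$$t(\Gamma\Psi_d-\rho m\Psi_w)=\Gamma tt_\epsilon\big[A_1-kA_2t_\epsilon N_\epsilon'(u)\big]-2\rho mA_3tw.$$

The first term is nonnegative. Thus (C.4) gives $\mathcal G\Phi\ge\gamma_0-C\epsilon-O_\Psi(h)$.

Suppose $|w|>(1+k)\epsilon$. Then $u$ has the sign of $w$ and $|N_\epsilon'(u)|\ge\tanh1>1/2$. In particular $w\Psi_w\ge0$, and (C.5) gives

$$\mathcal G\Phi\ge-C_1+(1-\rho)mA_2|N_\epsilon'(u)|+\big[2mA_3-C_1(A_1+kA_2)\big]|w|-O_\Psi(h)\ge1-O_\Psi(h).$$

Choose $\epsilon$ and then $h$ small, so that $\inf\mathcal G\Phi>0$. Temperature entered only through $|t|\le1$ and $tt_\epsilon\ge0$, so these choices are uniform in $T$. Since $\Psi\ge\theta|d|-C$, Lemma 5(ii) completes the proofs of Theorems 2 and 4. □

## D WEAK BALANCING AND THE SQUARE-ROOT LAW

We prove Theorem 3. Constants may now depend on $T$ and $\Lambda$. Error terms are uniform in the state as $h\to0$. Write

$$\theta=\vartheta\sqrt h,\qquad P(\vartheta)=\tfrac12\vartheta^2\mathbb E\ell_0^2-2\Lambda\vartheta.$$

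Then $\vartheta_*$ is the positive root of $P=\nu$. It suffices to verify Lemma 5(i) when $P(\vartheta)<\nu$ and Lemma 5(ii) when $P(\vartheta)>\nu$, for fixed $\vartheta>0$ and small $h$.

### D.1 The unspecialized saddle

Let $\delta=(w^2+t^2)^{1/2}$, so that $\delta\asymp\min\{1,|(d,w)|\}$. Direct calculation gives

$$\mathcal Lw=h(gt-w),\qquad \mathcal L\zeta_c=h\pi_c\big(cgw-\tfrac12w^2+2\lambda+\tfrac12V\big).\tag{D.1}$$

After division by $h$, the limiting drift of $(d,w)$ is $(gw-tw^2/2,\ gt-w)$. Its linearization at the origin has eigenvalues $\nu$ and $-(1+\nu)$, because $\nu(1+\nu)=g^2/(2T^2)$. The corresponding coordinates are

$$u=w+\frac{1+\nu}g\,d,\qquad \tilde u=w-\frac\nu g\,d.$$

Put $\Xi=UY-(1+\nu)S\ell_0/g$ and $s^2=\mathbb E\Xi^2$. By (C.1), $\mathbb E[\ell_0\Xi]=0$. Also $s>0$, since $Z$ is not determined by $S$. A jump changes $u$ by $h(\Xi+O(\delta))$. On $\delta\le1/2$, (D.1) gives

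$$\mathcal Lu=h\big[\nu u+O(\delta^3+\sqrt h\,\delta)\big].\tag{D.2}$$

### D.2 The upper rate

**A barrier with quadratic gain.** By (D.1) and Taylor's formula,

$$\mathcal L\big(\zeta_++\zeta_--\tfrac12w^2\big)=h\big(2\lambda+\tfrac12w^2\big)+O(h^2),$$

$$\mathcal L(wt)\ge h\big(\tfrac g2t^2-Cw^2\big)-O(h^2).$$

For a small fixed $\epsilon>0$, the function $\mathcal H=\zeta_++\zeta_--w^2/2+\epsilon wt$ therefore satisfies

$$\mathcal L\mathcal H\ge h(2\lambda+c_2\delta^2)-O(h^2),\qquad \frac{\mathcal H-\mathcal H\circ J_c}h=\ell_0+O(\delta+h),\tag{D.3}$$

with $c_2>0$.

**A correction at the saddle.** Choose $a\in(0,1)$ with $P(\vartheta)<a\nu$. For a standard normal variable $\mathsf N$, define

$$\phi(y)=\mathbb E\big|y+s\mathsf N/\sqrt{2\nu}\big|^{-a},\qquad G=-\log\phi.$$

Homogeneity of $|y|^{-a}$ and the heat equation give $\frac{s^2}2\phi''+\nu y\phi'=-a\nu\phi$. Equivalently,

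$$\tfrac{s^2}2(G'^2-G'')-\nu yG'=-a\nu.\tag{D.4}$$

As a Gaussian smoothing of $|y|^{-a}$, the function $\phi$ satisfies $\phi\asymp(1+|y|)^{-a}$ and $\phi^{(i)}=O((1+|y|)^{-a-i})$. Hence $G',G'',G'''$ are bounded and $|G(y)|\le C\log(2+|y|)$.

Let $\varrho(d,w)\in[0,1]$ be smooth, equal to one for $\delta\le\delta_0/2$, and zero for $\delta\ge\delta_0$. The constant $\delta_0\le1/4$ is fixed below. Set

$$y=u/\sqrt h,\qquad \Phi=\theta\mathcal H+h\varrho\,G(y).$$

This is a test function of slope $\theta$ with bounded $\Psi$.

**The drift estimate.** Changes in $\varrho$ contribute $O(h\log(1/h))$ to $\mathcal L(\varrho G)$, and only where $\delta_0/4\le\delta\le2\delta_0$. A Taylor expansion of $G$ and (D.2) therefore give

$$\mathcal L(\varrho G)\ge h\varrho\big(\nu yG'+\tfrac{s^2}2G''\big)-C_2\varrho\sqrt h\,\delta^3-Ch\delta\log(1/h)-o(h).$$

Here $C_2$ does not depend on $\delta_0$. Similarly,

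$$\Delta=\sqrt h\,\big[\vartheta\ell_0-\varrho G'\Xi+O(\delta)+o(1)\big].$$

Using $\pi_c=1/2+O(\delta)$ and $\mathbb E[\ell_0\Xi]=0$, we obtain

$$\mathbb E_\pi[e^\Delta-1-\Delta]=\tfrac h2\big[\vartheta^2\mathbb E\ell_0^2+\varrho^2s^2G'^2\big]+O(h\delta)+o(h).$$

Insert these estimates and (D.3) into (A.2). By (D.4), $\varrho^2\le\varrho$, and $1-\varrho=O(\delta)$,

$$\mathcal G\Phi\le h[P(\vartheta)-a\nu]-\sqrt h\,\delta^2(c_2\vartheta-C_2\delta_0)+Ch\delta\log(1/h)+o(h).$$

Fix $\delta_0\le c_2\vartheta/(2C_2)$. The sum of the two terms containing $\delta$ is then at most $O(h^{3/2}\log^2(1/h))=o(h)$. Thus $\sup\mathcal G\Phi<0$ for small $h$, and Lemma 5(i) applies.

### D.3 Reduction of the lower rate to a deterministic inequality

For $\mathbf q=(q_1,q_2)$, define at each state

$$H_\theta(\mathbf q)=\sum_c\pi_c\Big\{\mathbb E_ce^{(\theta+cq_1)\ell(w)+q_2\ell'(w)}-1-(\theta+cq_1)\mathbb E\ell_0\Big\}.$$

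Let $j=(S\ell_0,-UY)$, so that a jump from the origin changes $(d,w)$ by $-hj$.

Suppose $P(\vartheta)>\nu$. In Appendix D.4 we construct a smooth function $\Psi$, independent of $h$ and even in $(d,w)$, whose derivatives of orders one to three are bounded. It satisfies

$$\Psi\ge|d|-C,\qquad H_0(\nabla\Psi)\ge c_0\delta^2,\qquad \tfrac12\mathbb E[j^\top\nabla^2\Psi(0)j]<P(\vartheta).\tag{D.5}$$

We first show that this suffices. Since $\nabla\Psi=O(\delta)$ and $\nabla^2\Psi=\nabla^2\Psi(0)+O(\delta)$, expanding $\Delta$ through the Hessian term gives

$$\mathcal G\Phi=H_\theta(\nabla\Psi)-\big(2\lambda+\tfrac V2\big)(\theta+t\Psi_d)-\tfrac h2\mathbb E[j^\top\nabla^2\Psi(0)j]+O(h\delta)+o(h).$$

By (C.1), the data law is invariant under $(S,Y)\mapsto(-S,-Y)$. Consequently $\partial_\theta H_\theta(\nabla\Psi)|_{\theta=0}$ is an even function of $(d,w)$. It is smooth, bounded, and zero at the origin, so it is $O(\delta^2)$. Expanding in $\theta$ yields

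$$H_\theta(\nabla\Psi)=H_0(\nabla\Psi)+\tfrac12\theta^2\mathbb E\ell_0^2+O(\sqrt h\,\delta^2+h\delta)+o(h).$$

Also $t\Psi_d=O(\delta^2)$. Therefore

$$\mathcal G\Phi\ge h\Big[P(\vartheta)-\tfrac12\mathbb E[j^\top\nabla^2\Psi(0)j]\Big]+(c_0-C\sqrt h)\delta^2-Ch\delta-o(h).$$

The terms containing $\delta$ sum to at least $-O(h^2)$. Hence $\inf\mathcal G\Phi>0$ for small $h$. Since then $\theta\le1$, Lemma 5(ii) applies.

### D.4 Construction of the test function

**Near the saddle.** Choose $a_1$ with $\nu<a_1s^2<P(\vartheta)$, and put $Q=a_1u^2+\epsilon\tilde u^2$. For $|\mathbf q|=O(\delta)$,

$$H_0(\mathbf q)=-\mathbf q\cdot(gw,\ gt-w)+\tfrac12\mathbb E(\mathbf q\cdot j)^2+O(\delta^3).$$

Since $\nabla u\cdot j=-\Xi$, near the origin we have

$$H_0(\nabla Q)\ge2a_1(a_1s^2-\nu)u^2+2\epsilon(1+\nu)\tilde u^2-C\epsilon|u\tilde u|-O(\delta^3).$$

Moreover $\frac12\mathbb E[j^\top\nabla^2Q\,j]=a_1s^2+O(\epsilon)$. Fix $\epsilon>0$ small enough that this number is below $P(\vartheta)$ and the displayed quadratic form is positive definite. Then $H_0(\nabla Q)\ge c_0\delta^2$ on a neighborhood $\mathcal U$ of the origin.

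**Global extension.** Choose $y_2,r_1,y_1>0$, in that order, so that

$$\{Q\le2y_2\}\subset(-v/2,v/2)^2,\qquad[-2r_1,2r_1]^2\subset\{Q\le y_2\},\qquad\{Q\le y_1\}\subset\mathcal U\cap[-r_1,r_1]^2.$$

Let $N$ be smooth, even, and convex, with $N=0$ on $[-r_1,r_1]$ and $N'=1$ on $[2r_1,\infty)$. For $A\ge1$, choose a smooth nondecreasing function $F$ such that:

- $F(y)=y$ near zero, and $F'\ge1$ on $[0,y_1]$;
- $F'\ge A$ on $[y_1,y_2]$;
- $F$ is constant on $[2y_2,\infty)$.

Define

$$\Psi=F(Q)+A\,[N(d)+N(w)].$$

This function has the required symmetry and derivative bounds, and satisfies the first and third conditions of (D.5). We check the second.

On $\{Q\le y_1\}$, we have $\nabla\Psi=F'(Q)\nabla Q$ with $F'\ge1$. The function $H_0$ is convex in $\mathbf q$ and vanishes at zero. Thus $H_0(\nabla\Psi)\ge F'(Q)H_0(\nabla Q)\ge c_0\delta^2$.

Outside this set, write $\mathbf q=\nabla\Psi$. The remaining constants are independent of $A$. Every term in

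$$(d,w)\cdot\mathbf q=2QF'(Q)+A\,[dN'(d)+wN'(w)]$$

is nonnegative. If $Q\le y_2$, the first is at least $2y_1A$ and $|(d,w)|\le v$. Otherwise the second is at least $A\max\{|d|,|w|\}$. In both cases $|\mathbf q|\ge c_0A$.

Choose signs $c,c'$ with $cq_1=|q_1|$ and $c'q_2=|q_2|$. If $|d|\ge v/2$, then $q_1=A\operatorname{sgn}d$ and $\pi_c\ge1/2$. Otherwise $\pi_c\ge c_0$, because $T$ is fixed. Likewise $c'=\operatorname{sgn}w$ when $|w|\ge v/2$, so $v+c'w\ge v/2$ in all cases.

Given $S=c$, the event $Z=-c'$ has probability at least $(1-\rho)/2$. Conditional on that event,

$$\mathbb E\big[cq_1\ell(w)+q_2\ell'(w)\big]\ge\tfrac12|q_1|(v+c'w)^2+|q_2|(v+c'w)\ge c_0|\mathbf q|.$$

Jensen's inequality gives $H_0(\mathbf q)\ge c_0e^{c_0|\mathbf q|}-C(1+|\mathbf q|)$. For large $A$ this is at least one throughout $\{Q>y_1\}$. Since $\delta$ is bounded, (D.5) follows.

This completes the proof of Theorem 3. □
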